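# Beyond the Best Arm: The Tradeoff Between Weak and Strong Regret in Restless Bandits with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restless multi-armed bandit (RMAB) of Liu, Liu and Zhao, an arm follows an unknown finite ergodic Markov chain while played and an arbitrary process while passive. Their policy loses $O(\log T)$ against the best single arm when bounds on the system are known, and $O(f(T)\log T)$ for any $f\to\infty$ when they are not. They asked whether stronger benchmarks can be reached. We show that their second guarantee can be kept while reaching such benchmarks, and that the first cannot.

For every sufficiently slowly growing $f$, we give one single-player policy that knows only the state spaces and has three properties. Its regret against the best arm is $O(f(T)\log T)$ under all passive dynamics. Its regret against the optimal policy is $\tilde O(\sqrt T)$ when passive arms follow their active chains. Its regret against each finite automaton is $O(T/f(T))$ when passive arms follow any fixed sequence of transition matrices that creates no irreversible traps. In this last setting, the tradeoff between the two regrets is optimal in order, and no policy has logarithmic regret against the best arm together with sublinear regret against automata on every system.

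## I. Introduction

### A. Weak and Strict Regret in Restless Bandits

With i.i.d. or rested Markovian rewards, an informed player can do essentially no better than to stay on the arm of largest mean. Learning that arm costs order $\log T$ [1], [2]. When passive arms keep moving, switching can earn more, and there are two benchmarks. *Weak regret* is measured against the best single arm. *Strict regret* is measured against the best policy for the known system.

Liu, Liu and Zhao [3] bounded the weak regret under arbitrary passive dynamics. Their policy, deterministic sequencing of exploration and exploitation (DSEE), achieves $O(\log T)$ given bounds on the active chains. Without such bounds it achieves $O(f(T)\log T)$. They left open whether stronger results hold for a general RMAB.

Ortner, Ryabko, Auer and Munos [4] later obtained strict regret $\tilde O(\sqrt T)$ in the classical model, where each arm follows the same chain whether played or not. That result does not replace DSEE. It says nothing outside the classical model, and inside it allows a loss of order $\sqrt T$ against the best arm. We ask how much weak regret a policy must accept in order to profit from switching.

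### B. The Price of Competing with Switching Policies

We construct a policy called self-financed probing (SFP). Its parameter is a slowly growing function $f$, with $f(t)=o(\sqrt{\log t/\log\log t})$. It meets the following bounds simultaneously, without being told which case holds.

| Passive dynamics | Benchmark | Regret of SFP |
|---|---|---|
| Arbitrary | Best arm | $O(f(T)\log T)$ |
| Any fixed sequence of matrices, without traps | Any fixed finite automaton | $O(T/f(T))$ |
| Same as the active dynamics | Optimal policy | $\tilde O(\sqrt T)$ |

We also prove that the factor $f$ cannot be removed.

- Suppose some inferior arm has a state that pays more than the best mean. Then no policy has $O(\log T)$ weak regret and $o(T)$ regret against automata on all systems of the second row, even if it knows the active chains. Moreover, no policy with the weak regret bound of SFP has a uniform bound $o(T/f(T))$ in that row.
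- On a family of classical two-armed systems, any bound $B\log T$ on the weak regret, with $B$ common to the family, forces strict regret exponents arbitrarily close to one.

Some condition excluding traps is needed, since regret can otherwise be linear for every policy.

The difficulty is the size of the budget. Between times $T$ and $2T$, the player can afford only about $f(T)$ failed experiments, each of bounded cost. This is far too little to run a learning algorithm. SFP uses these experiments only to find some reward in excess of the best mean. If an automaton has a substantial advantage, one experiment is likely to collect a surplus polynomial in $T$. That surplus then pays for learning.

### C. Related Work on RMAB

Logarithmic weak regret was obtained independently by Tekin and Liu [5]. Strict regret was studied for a special class in [6] and for general classical systems in [4]. Barak *et al.* [7] use the myopic policy as the benchmark. Hira *et al.* [8] prove a superlogarithmic lower bound for rarely switching policies when states are unobservable. Our superlogarithmic bound has a different cause, as it holds with observed states and known active chains. We know of no earlier policy that has the first guarantee in the table together with either of the others.

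Several of our ideas come from outside the RMAB literature.

- Paying for exploration out of gains over a default action is the principle of conservative bandits [9]. There the player may lose a fixed fraction of the default reward.
- Lattimore [10] determined the cost of favoring one arm of an ordinary bandit at a fixed horizon. Our Theorem 4 applies a two-point argument of that kind at every time scale.
- Simultaneous guarantees for stochastic and adversarial bandits go back to [11].
- Feige, Koren and Tennenholtz [12] showed how to compete with automata on a fixed reward sequence by guessing their memory states and working at many time scales. Lemma 1 is a result of that type for our random, action-dependent rewards.
- Inequality (4) is a form of Pliss's lemma [13].

### D. Applications

In dynamic spectrum access, the best fixed channel is a dependable default. Hopping can do better, but its value depends on what happens in channels that are not being sensed. SFP keeps nearly all the throughput of the default even when a Markov model of those channels is wrong. In the investment example of [3], it moves between companies on a large scale only after such moves have produced a surplus. Our results are statistical, and we make no claim of computational efficiency.

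### E. Notations and Organization

The letters $c,C$ denote positive constants that may change from line to line. We ignore the rounding of lengths to integers. Section II presents SFP and its guarantees. Section III gives the lower bounds, and Section IV concludes. The main proofs are in the appendices.

## II. One Policy for Three Benchmarks

### A. Problem Formulation

There are $N$ arms. Arm $i$ has a finite state space $\mathcal S_i$, known to the player, and rewards $r_i(s)\in[0,1]$. At each time the player selects an arm, observes its state and receives its reward. Given the entire past, that arm then moves according to an unknown irreducible and aperiodic matrix $P_i$. Reversibility is not required. Let $\pi_i$ be the stationary law, $\mu_i$ the stationary mean reward, and $\mu^*=\max_i\mu_i$. Let $X_t$ be the joint state at time $t$.

We consider three nested classes of passive dynamics.

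- *Arbitrary:* passive arms may move in any way, possibly in reaction to the whole past.
- *Oblivious:* a passive arm $i$ moves at time $t$ according to an unknown matrix $Q_{i,t}$ fixed in advance. Transitions of different arms are independent.
- *Classical:* the system is oblivious with $Q_{i,t}=P_i$.

An *automaton* $\phi$ is a deterministic policy with finitely many memory states. Its memory state determines the arm, and the observation determines the next memory state.

Let $G(T)$ be the player's total reward. Let $G_\phi(T)$ be the total reward of $\phi$ when it controls the system from time 1. Define

$$W(T)=T\mu^*-\mathbb E G(T),\qquad R_\phi(T)=\mathbb E G_\phi(T)-\mathbb E G(T).$$

We call $W$ the weak regret and $R_\phi$ the *strong regret* against $\phi$. The strict regret $R^*(T)$ is defined like $R_\phi(T)$, with the best $T$-step policy for the known system in place of $\phi$.

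**Definition 1.** An oblivious system *has no traps* if there are $D\ge1$ and $\rho>0$ with the following property. From any joint state at any time $t$, playing $D$ uniformly random arms produces a state whose law is at least $\rho$ times the law of $X_{t+D}$ under any policy started at time 1.

**Proposition 1.** An oblivious system has no traps in either of these cases:

1. Every $Q_{i,t}$ preserves $\pi_i$. This includes rested and classical systems.
2. Every $P_i$ has positive entries. The matrices $Q_{i,t}$ are then unrestricted.

The proof is in Appendix G.

Call $f\ge1$ *slow* if it is nondecreasing and unbounded, $f(2t)/f(t)\to1$, and $f(t)=o(\sqrt{\log t/\log\log t})$. Every nondecreasing unbounded function eventually dominates a slow one. Put

$$F(T)=\sum_{0\le k\le\log_2T}f(2^k)\le f(T)(1+\log_2T).$$

### B. Self-Financed Probing

Fix a probability distribution that gives positive weight to each of the countably many pairs (automaton, memory state). Let $\omega_\phi$ be the smallest weight of a pair belonging to $\phi$. For a system without traps, set

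$$p=2^{-D}\rho\,\omega_\phi .$$

The player does not know $D$, $\rho$ or $p$.

SFP uses three subroutines. The first two are published results.

**Exp3** [14], [15, Ch. 3]. Consider at most $n$ rounds with two actions and rewards in $[0,1]$, which may depend on the past. Up to any fixed round, the expected reward of Exp3 is at least the expected sum of the rewards of either action, minus $C\sqrt n$.

**The classical learner** [4]. Let $g$ be the optimal long-run average reward of a classical system. The algorithm of [4] takes a horizon $L$, a confidence level $\delta$ and an upper bound $\tau$ on the mixing times. From any state, with probability at least $1-\delta$, it earns at least $Lg-C\sqrt L\,(\tau\log(L/\delta))^{c}$. Here $c$ is absolute and $C$ depends on the system. Let $\mathcal A_L$ be this algorithm with $\tau=\log L$ and $\delta=L^{-4}$. For all large $L$, its error term is then $\psi(L)=C\sqrt L\log^{c}L$.

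The third subroutine is constructed in Appendix B.

**Lemma 1.** There is a policy $\mathcal B_J$, using no knowledge of the dynamics, with the following property in every oblivious system without traps. From any time and state, its expected reward over $J$ steps is at least the expected reward of $\phi$ over the same steps, minus

$$CJ\sqrt{\log\log J/\log J}.$$

Here $\phi$ is any automaton started at time 1, and $C$ depends only on $D$, $\rho$ and $\omega_\phi$.

Epoch $k$ consists of the $L=2^k$ steps starting at time $2^k$. Within it, put

$$f_k=f(L),\qquad \eta=L^{-1/16},\qquad \ell=L^{15/16}.$$

A *probe at level $\theta$* draws $D'\ge1$ with $\Pr(D'=d)=2^{-d}$ and plays $D'$ uniformly random arms. It then draws a pair (automaton, memory state) and follows that automaton. It stops at the first $n$ for which the automaton's $n$ rewards sum to less than $n(\theta+\eta)$. It *succeeds* if the automaton completes $\ell$ steps without being stopped.

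A *watch at level $\theta$* follows a default rule. At each step outside a probe, it instead starts a probe at level $\theta$ with probability $\min\{1,f_k/L\}$.

The policy declares some epochs *profitable*. Epoch $k$ is *funded* if some epoch $j$ with $j<k\le 9j/8$ was profitable.

> **SFP in epoch $k$.** Every instruction is cut off at the end of the epoch.
>
> 1. Play each arm $\lceil\sqrt{f_k}\rceil$ times in a row. Let $a^*$ have the largest sample mean over all such plays so far. Play $a^*$ for $\sqrt L$ steps and let $\hat\mu$ be the average reward.
> 2. If the epoch is not funded, watch at level $\hat\mu$, playing $a^*$ by default. When a probe succeeds, declare the epoch profitable and go to Step 4.
> 3. If the epoch is funded, run $\mathcal A_L$ for $L^{3/4}$ steps and let $\hat g$ be the average reward. If $\hat g<\hat\mu+3\eta$, go to Step 4. Otherwise watch at level $\hat g$. The default is $\mathcal A_L$, started afresh at the beginning and after each probe. Go to Step 4 if a probe succeeds, or if for some $n$ the first $n$ steps of the watch earn less than $n(\hat g-\eta)-L^{3/4}$. If the watch lasts to the end of the epoch, declare the epoch profitable.
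> 4. Divide the remaining time into blocks of length $\sqrt L$. Run Exp3 on the blocks, with the two actions "play $a^*$" and "run $\mathcal B_{\sqrt L}$".

Step 1 is a version of the exploration phase of DSEE.

### C. Regret Analysis

In the following statements, $f$ is slow and the player uses SFP.

**Theorem 1.** Under arbitrary passive dynamics,

$$W(T)\le C\,F(T)=O(f(T)\log T),$$

where $C$ depends only on $f$, the rewards and the matrices $P_i$.

The proof is in Appendix A.

**Theorem 2.** In every oblivious system without traps and for every automaton $\phi$,

$$R_\phi(T)\le\Big(\frac2p+o(1)\Big)\frac{T}{f(T)}.$$

The $o(1)$ term is uniform over passive dynamics with given $D$ and $\rho$.

The proof is in Appendix C.

**Corollary 1.** If the system has no traps and $Q_{i,t}=Q_i$ does not depend on time, then $R^*(T)=o(T)$. The matrices $Q_i$ need not be related to the $P_i$.

*Proof.* The system is a finite partially observable Markov decision process. In such a process the optimal $T$-step average rewards converge. For each $\varepsilon>0$, some deterministic finite-memory policy has an expected $\liminf$ average reward within $\varepsilon$ of the limit [16], [17]. Apply Fatou's lemma and Theorem 2 to that policy, and let $\varepsilon\to0$. ∎

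**Theorem 3.** In every classical system,

$$R^*(T)=O(f(T)\psi(T))=\tilde O(\sqrt T),$$

with a constant depending on the system and on $f$. If $g=\mu^*$, then $R^*(T)=O(F(T))$.

The proof is in Appendix D.

### D. Extension to $M>1$

If $M$ arms are played at once, regard each set of $M$ arms as one action and divide the rewards by $M$. Holding an action fixed runs an irreducible and aperiodic product chain. This is the only property of an individual arm used in Appendices A–C. Theorems 1 and 2 therefore extend, with any policy in the role of $\mathcal A_L$.

## III. Lower Bounds

### A. Oblivious Passive Dynamics

The next theorem applies to every set of active chains in which an inferior arm is sometimes attractive.

**Theorem 4.** Suppose that some arm $i$ satisfies $\mu_i<\mu^*<\max_s r_i(s)$. There are an automaton $\phi$, a constant $c>0$, and a family $\mathcal Q$ of oblivious passive dynamics without traps, with common $D$ and $\rho$, such that the following hold for every policy. The policy may know the active chains.

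(a) Let $f$ be slow and $B>0$. If $\sup_{\mathcal Q}R_\phi(T)\le BT/f(T)$ for all large $T$, then some member of $\mathcal Q$ has $W(T)\ge cF(T)/B$ for all large $T$.

(b) If $R_\phi(T)\le o(T)$ for each member of $\mathcal Q$, then some member has $\limsup W(T)/\log T=\infty$.

The proof is in Appendix E. Part (a) matches Theorems 1 and 2 up to constants. For example, for $0<a<1/2$, a uniform strong regret of order $T/\log^aT$ requires weak regret of order $\log^{1+a}T$, and SFP attains both. Part (b) rules out logarithmic weak regret even with a constant that depends on the passive dynamics.

### B. Classical Dynamics

Let arm 1 always pay $1/2$. Let arm 2 have states and rewards $\{0,1\}$, start in state 0, and have transition probabilities $p_{10}=\beta$ and $p_{01}=\beta/3$, where $\beta\in[1/5,3/10]$. The gap between the means is $1/4$, and the spectral gap of arm 2 is at least $4/15$. Thus a single logarithmic weak regret bound of the kind proved in [3] covers the whole family.

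**Theorem 5.** Suppose a policy satisfies $\limsup W(T)/\log T\le B$ on all these classical systems. For every $\varepsilon>0$, one of them has $R^*(T)\ge T^{1-\varepsilon}$ for all large $T$.

The proof is in Appendix F.

### C. Traps

**Proposition 2.** There are two systems with reversible active chains and time-invariant passive matrices, differing only in their initial states, such that every policy has strong regret at least $T/4-1$ against an alternating automaton in one of them.

The proof is in Appendix G.

## IV. Conclusion

An arbitrarily slowly growing factor in the weak regret is enough to compete with every automaton in oblivious systems without traps, and to obtain square-root strict regret in classical systems. For the first goal this factor is necessary, and we determined the order of the tradeoff for slow $f$. We have not determined its best constant, its form for faster-growing $f$, or its counterpart for the decentralized players of [3].

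## Appendix A. Proof of Theorem 1

Let $h_i$ solve $h_i-P_ih_i=r_i-\mu_i$, and let $H$ be the largest span of these functions. Over consecutive plays of arm $i$, the sum of $r_i-\mu_i$ is a martingale with increments bounded by $H$, plus a telescoping term bounded by $H$. By optional stopping, any such stretch between bounded stopping times satisfies

$$\big|\mathbb E[\text{reward}-\mu_i\cdot\text{length}\mid\text{past}]\big|\le H. \tag{1}$$

Let $E_k$ be the event that, in epoch $k$, arm $a^*$ has mean $\mu^*$ and $|\hat\mu-\mu^*|\le\eta/2$.

By epoch $k$, each arm has $n_k$ exploration samples in at most $k+1$ stretches, and $n_k/k\to\infty$. The telescoping terms are therefore $o(n_k)$. By Azuma's inequality, $a^*$ is suboptimal with probability at most $Ce^{-cn_k}$. The estimate $\hat\mu$ misses the mean of $a^*$ by more than $\eta/2$ with probability at most $Ce^{-c\eta^2\sqrt L}$. Hence, for large $k$,

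$$\Pr(E_k^c)\le L^{-2}. \tag{2}$$

The event $E_k$ is decided in Step 1. On it, we bound the loss relative to $\mu^*$ in each part of the epoch. All bounds remain valid if the epoch is truncated at the horizon $T$.

*Step 1.* The expected loss is $O(f_k)$, by (1) and (2).

*Step 2.* The expected number of probes is at most $f_k$, and $\mathbb ED'=2$. Each stretch on $a^*$ loses at most $H$ in expectation. If the automaton in a probe runs for $n$ steps, it earns at least $(n-1)(\hat\mu+\eta)$, and $\hat\mu+\eta\ge\mu^*+\eta/2$. So a probe loses at most $D'+1$. A successful probe loses at most $D'-\eta\ell/2=D'-L^{7/8}/2$.

*Step 3.* Computing $\hat g$ loses at most $L^{3/4}$. If the watch starts, then $\hat g-\eta\ge\mu^*+\eta$. By its stopping rule, a watch of $n$ steps loses at most $L^{3/4}+1-\eta(n-1)$. If it reaches the end of the epoch, then $\eta(n-1)\ge L^{7/8}/2$ for large $k$.

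*Step 4.* A block on $a^*$ has conditional expected loss at most $H$. By the Exp3 bound, the expected loss is $O(\sqrt L\cdot L^{1/4})=O(L^{3/4})$.

Let $q_j$ be the probability that epoch $j$ is declared profitable by time $T$. Steps 3 and 4 occur in epoch $k$ only if an epoch $j$ with $j\le k\le9j/8$ has been declared profitable. Including the contribution of $E_k^c$, the expected loss in a large epoch $k$ is at most

$$Cf_k+C\,2^{3k/4}\sum_{j:\ j\le k\le 9j/8}q_j-\tfrac12\,2^{7k/8}q_k .$$

After summing over $k$, the coefficient of $q_j$ is at most $C2^{27j/32}-\frac12 2^{28j/32}$. This is negative for all large $j$. The finitely many remaining epochs contribute a constant, so $W(T)\le CF(T)$. ∎

## Appendix B. Proof of Lemma 1

**Independent runs.** Divide the $J$ steps into slots of length $\sqrt J$. The reward of a slot is its average reward per step. A *restart* spends one slot on uniformly random play and then draws a pair (automaton, memory state). The slot rewards obtained by following that pair form a *run*.

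Let $\nu_t$ be the law of $X_t$ under uniformly random play from time 1. Definition 1 has two consequences.

- It gives a common minorization every $D$ steps. Whatever the past, the state at the end $t$ of a restart is within $(1-\rho)^{\lfloor\sqrt J/D\rfloor}$ of $\nu_t$ in total variation.
- The law $\nu_t$ is at least $\rho$ times the law of $X_t$ under $\phi$.

At a cost of $O(1)$ in expected reward, we may therefore assume that an independent run is drawn in advance for each slot $s$. Its law is at least $p$ times the law of the rewards of $\phi$ after slot $s$. We can thus generate run $s$ so that, with probability $p$, it is *marked* and equals the tail of an independent sample $\xi$ of the slot rewards of $\phi$.

**Selecting a run.** Let $n$ be the largest integer with $n^{2n}\le J^{1/4}$. Then $n$ is of order $\log J/\log\log J$, and we may assume $n\ge4$. Put

$$b=n^2,\qquad h=n+1,\qquad \lambda=n^{-1/2}.$$

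A level-0 cell is a slot. A level-$j$ cell consists of $b$ consecutive cells of level $j-1$, its children. Cover the slots with level-$n$ cells, leaving a fraction $O(J^{-1/4})$ unused.

For each level-$j$ cell, we define a procedure $S_j$ that ends while following some run, called its output. The procedure $S_0$ is a restart. For $j\ge1$, an *attempt at child $u$* executes $S_{j-1}$ on that child and follows the output through the next $n$ children. Its *score* is the average reward over those $n$ children.

The procedure $S_j$ makes an attempt at a uniformly random $u\le b-h$. If the score is $y$, it keeps the run to the end of the cell with probability $(1+\lambda y)/2$. Otherwise it executes $S_{j-1}$ on child $u+h$ and keeps that output. Slots with no prescribed action are spent on restarts.

Fix a level-$n$ cell. Within any of its level-$j$ cells, let $y_u$ be the expected score of an attempt at $u$. Let $Y_j$ be the average of $y_u$ over these cells and over $u\le b-h$.

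Condition on run $s$ being marked and equal to the tail of $\xi$. Rejected first attempts use runs from other slots, so they are independent of run $s$. Hence $S_n$ outputs run $s$ with probability $\prod_{j=1}^n(w_j/b)$, where

$$w_j=\frac b{b-h}\left[\mathbf 1_{\{u\le b-h\}}\frac{1+\lambda\xi_u}2+\mathbf 1_{\{u>h\}}\frac{1-\lambda y_{u-h}}2\right].$$

Here $u$ is the child containing $s$ in its level-$j$ cell, and $\xi_u$ is the average of $\xi$ over the $n$ children after $u$.

Always $w_j\ge1/4$. For $h<u\le b-h$,

$$\log w_j\ge\tfrac\lambda2(\xi_u-y_{u-h})-\lambda^2 .$$

Since $h/b=O(1/n)$, the average of $\log w_j$ over $s$ is at least $\frac\lambda2(\bar\xi-Y_j)-C/n$, where $\bar\xi$ is the average of $\xi$ over the level-$n$ cell.

The events that the output is run $s$ are disjoint for different $s$. There are $b^n$ slots, so Jensen's inequality gives

$$1\ge p\,\mathbb E_\xi\,b^{-n}\sum_s\prod_jw_j\ \ge\ p\exp\Big(\frac\lambda2\sum_{j=1}^n(\mathbb E\bar\xi-Y_j)-C\Big).$$

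Therefore

$$\frac1n\sum_{j=1}^nY_j\ge\mathbb E\bar\xi-\frac{2\log(1/p)+C}{\sqrt n}. \tag{3}$$

**The policy.** The policy $\mathcal B_J$ chooses $j$ uniformly from $\{1,\dots,n\}$. In each level-$j$ cell it chooses a uniform residue class modulo $h$ and makes attempts at all $u\le b-h$ in that class. These attempts do not overlap. Given $j$, the expected average reward over the level-$n$ cell is at least $Y_j-O(1/n)$. The lemma follows from (3). ∎

## Appendix C. Proof of Theorem 2

Let $m_t$ be the expected reward of $\phi$ at time $t$. By (2), it suffices to work on $E_k$. An epoch contains at most one watch. Condition on the past at its start, which fixes its level $\theta$ and its first step $a$.

Call a time $s$ *good* if, for every $n\le\ell$, the $n$ rewards of $\phi$ starting at $s$ sum to at least $n(\theta+\eta)$. Let $\sigma_s$ be the probability of this event when $\phi$ controls the system from time 1. We claim that, for every $b\ge a$,

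$$\sum_{t=a}^b(m_t-\theta-\eta)\le\ell+\sum_{s=a}^b\sigma_s. \tag{4}$$

To prove this, fix a reward sequence of $\phi$. Let $Z_t$ be the sum of its rewards minus $\theta+\eta$ over $[a,t]$, with $Z_{a-1}=0$. Put $M_s=\min_{s\le t\le b}Z_t$. The sequence $M_s$ is nondecreasing, with $M_{a-1}\le0$ and $M_b=Z_b$.

If $M_s>M_{s-1}$, then $M_{s-1}=Z_{s-1}$ lies below all of $Z_s,\dots,Z_b$. The increase is then at most $Z_s-Z_{s-1}\le1$, and $s$ is either good or within $\ell$ steps of $b$. Thus $Z_b$ is at most $\ell$ plus the number of good times in $[a,b]$. Taking expectations proves (4).

Both sides of (4) are deterministic functions of $b$. We may therefore take $b$ to be the last step of the watch, or $T$ if that comes first.

Call a step of the watch *free* if no probe is in progress when it begins. Call a probe *winning* if it would succeed when left uninterrupted. By Definition 1, the conditional probability of starting a winning probe at a free step $t$ is at least

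$$\frac{f_k}{L}\,p\,\sigma_{t+D}. \tag{5}$$

Indeed, $D'=D$ with probability $2^{-D}$. The joint law of the state and the drawn pair is then at least $\rho\omega_\phi$ times the corresponding law under $\phi$ at time $t+D$.

A watch starts at most one winning probe, because it ends no later than that probe does. Summing (5) gives

$$\mathbb E\sum_{t\text{ free}}\sigma_{t+D}\le\frac L{pf_k}.$$

The expected number of steps that are not free is at most $f_k(\ell+2)$. By (4),

$$\mathbb E\sum_{t=a}^b(m_t-\theta-\eta)\le\frac L{pf_k}+O(f_k\ell).$$

The player's expected reward in the watch is at least $(\theta-\eta)\,\mathbb E(b-a+1)-O(L^{3/4})$. For Step 2 this follows from Appendix A, and for Step 3 from the stopping rule. Hence the regret in the watch is at most

$$\frac L{pf_k}+O(f_kL^{15/16}).$$

Step 1 and the computation of $\hat g$ take $O(L^{3/4})$ steps. By Exp3 and Lemma 1, Step 4 has regret $O(L\sqrt{\log\log L/\log L})$. Since $f$ is slow, all these error terms are $o(L/f_k)$. Finally, $f(2t)/f(t)\to1$ implies

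$$\sum_{2^k\le T}\frac{2^k}{f(2^k)}\le(2+o(1))\frac T{f(T)} .$$

This proves the theorem. ∎

## Appendix D. Proof of Theorem 3

**Bounds for all policies.** Let $V_n(x)$ be the optimal expected $n$-step reward from a known joint state $x$. Let $V_n$ be the optimal value from an unobserved stationary state. In a classical system the state process does not depend on the actions. Thus $V_n$ is superadditive, and $g=\lim V_n/n=\sup V_n/n$.

Couple each stationary arm with a copy started at $x_i$. The two move independently until they meet, and together afterwards. At each play, a player who knows $P_i$ can sample the state of the copy conditionally on the current observation and on both states at the previous play of that arm. She can therefore run any policy on the copies. The rewards differ only before the last meeting time, which has bounded mean. Hence, for a constant $H'$,

$$V_n(x)\le V_n+H'\le ng+H'. \tag{6}$$

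If $g=\mu^*$, this gives $R^*(T)\le W(T)+H'$, and Theorem 1 applies. From now on, assume $g>\mu^*$.

Cut any interval into blocks of length $L^{1/3}$ and apply (6) and Azuma's inequality. For large $L$, with probability at least $1-L^{-4}$, every subinterval $I$ of a given $L$-step run of any policy satisfies

$$\text{reward in }I\le g|I|+L^{2/3}\log L. \tag{7}$$

Apply (6) and (7) to the last $L-n$ steps of a full run of $\mathcal A_L$. This gives two facts about its initial segments.

- With probability at least $1-2L^{-4}$, its first $n$ rewards sum to within $2L^{2/3}\log L$ of $ng$, for all $n\le L$.
- For each fixed $n$, their expected sum is at least $ng-\psi(L)-H'-1$.

**Funded epochs.** Outside an event of probability $O(L^{-2})$, the following all hold in a funded epoch:

- the event $E_k$ and the bound (7);
- the first fact above, for every run of $\mathcal A_L$;
- there are at most $\log^2L$ probes, each with $D'\le\log^2L$.

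For large $k$, these imply $|\hat g-g|\le 2L^{-1/12}\log L\le\eta/2$. So $\hat g\ge\hat\mu+3\eta$, and the watch starts.

No probe succeeds, since success would exceed $g\ell$ by $L^{7/8}/2$, contrary to (7). Each probe loses at most $D'+1$ relative to $g$. The accumulated loss of the watch relative to $g$ is thus always $O(L^{2/3}\log^3L)$, which is below $L^{3/4}$. The watch reaches the end of the epoch, and the epoch is profitable.

The time at which a run of $\mathcal A_L$ is interrupted by the next probe can be drawn before the run starts. The second fact therefore applies to each run. The expected number of runs is at most $f_k+2$. Including Step 1 and the exceptional event, a funded epoch contributes $O(f_k\psi(L))$ to $Tg-\mathbb EG(T)$.

**Unfunded epochs.** Choose $n$ with $V_n/n>\mu^*$. Let $\phi$ repeat a deterministic optimal $n$-step policy for the stationary start. This is an automaton. By geometric mixing, its expected reward on an interval $I$ is $|I|V_n/n+O(1)$.

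The system has no traps by Proposition 1, so (4) and (5) apply. On $E_k$, inequality (4) gives $\sum_t\sigma_{t+D}\ge cL$, where $t$ ranges over the steps after Step 1 that are at least $\ell+D$ from the end of the epoch.

The expected time spent in probes is $o(L)$. By Markov's inequality, it is at most $cL/2$ with probability $1-o(1)$. In that case, if no probe succeeds, the conditional probabilities (5) over this range sum to at least $cpf_k/2$. The probability of no success is therefore at most $e^{-cpf_k/2}+o(1)$, which is below $1/8$ for large $k$.

Let $u_k$ be the probability that epoch $k$ is not profitable. For $k\ge9$, epoch $k$ can be unfunded only if epoch $k-1$ was not profitable. Thus, for large $k$,

$$u_k\le u_{k-1}/8+O(4^{-k}),$$

and so $u_k=O(4^{-k})$. Unfunded epochs contribute at most $O(1)+\sum_k2^ku_{k-1}=O(1)$ in total. Summing over the funded epochs and using (6) completes the proof. ∎

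## Appendix E. Proof of Theorem 4

**The family.** Let arm 1 be optimal and let arm 2 satisfy the hypothesis. Write $r=r_2$ and $P=P_2$. There is a function $V$ on $\mathcal S_2$ with

$$V=r-\mu^*+(PV)^+ . \tag{8}$$

Indeed, iterating the right side from $r-\mu^*$ gives a nondecreasing sequence. It is bounded above by any nonnegative solution of $h-Ph=r-\mu_2$.

Some state has $PV<0$, since otherwise averaging (8) under $\pi_2$ would give $\mu_2=\mu^*$. So there is a state $s^-$ with $V(s^-)<0$. By hypothesis there is also a state $s^+$ with $V(s^+)>0$. Put $v=V(s^+)-V(s^-)$, and choose $q\in(0,1)$ with

$$qV(s^+)+(1-q)V(s^-)=0.$$

A member of $\mathcal Q$ is specified by a sequence $(\alpha_t)$ with $|\alpha_t|\le\frac12\min\{q,1-q\}$. If arm 2 is passive at time $t-1$, its state at time $t$ is $s^+$ with probability $q+\alpha_t$ and $s^-$ otherwise. All other arms are frozen while passive.

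Play each arm for a sufficiently long fixed time, with arm 2 last. This reaches every joint state with probability bounded below, so the family has no traps, with common constants.

The automaton $\phi$ plays arm 1 once, then plays arm 2 until it observes a state with $PV\le0$, and repeats. An *entry* is a play of arm 2 directly after a play of another arm. The cycles of $\phi$ have bounded conditional expected length. So there is $c_0\in(0,1]$ such that $\phi$ makes at least $c_0n-1$ entries in expectation during any $n$ consecutive steps.

**Reward in terms of entries.** For any policy, let $U_t=(PV)^+(s)$ if arm 2 is played and observed in state $s$ at time $t$, and let $U_t=0$ otherwise.

- At an entry, $U_{t-1}=0$, and (8) shows that $r-\mu^*+U_t$ has conditional mean $v\alpha_t$.
- At a continued play of arm 2, its conditional mean is the value of $PV$ at the previous observation. This is at most $U_{t-1}$.
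- When another arm is played, $U_t=0\le U_{t-1}$.

For $\phi$ these inequalities are equalities. Each other arm is rested, so its expected total reward is within $O(1)$ of its mean times its expected number of plays. Therefore

$$\mathbb EG(T)-T\mu^*\le v\sum_{t\le T}\alpha_t\Pr(\text{entry at }t)+O(1), \tag{9}$$

with equality up to $O(1)$ for $\phi$.

**A two-point argument.** Put $A=8/c_0$. We claim that there is $\delta>0$ with the following property whenever $\alpha>0$ is small and $\alpha^2T$ is large.

> Suppose $\sum_{t\le T}|\alpha_t|\le3\alpha T$ and $\alpha_t=-\alpha$ on $(T,2T]$. Suppose the number $n$ of the player's entries in $(T,2T]$ satisfies $\mathbb En\le\delta/\alpha^2$. Then changing $\alpha_t$ to $A\alpha$ on $(T,2T]$ gives a system with $R_\phi(2T)\ge v\alpha T$.

The laws of the observations differ only at entries in $(T,2T]$. By the chain rule, the relative entropy of the original law with respect to the changed law is at most $C(A+1)^2\alpha^2\,\mathbb En$. For small $\delta$, Pinsker's inequality bounds their total variation distance by $c_0/8$.

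In the original system, Markov's inequality gives $\Pr(n>c_0T/8)\le c_0/8$. In the changed system it follows that $\mathbb En\le3c_0T/8$. By (9),

$$R_\phi(2T)\ge vA\alpha\cdot\tfrac58c_0T-3v\alpha T-O(1)=2v\alpha T-O(1).$$

This proves the claim.

**Part (a).** For $k\ge k_0$, set $\alpha_t=-a_k$ on $(2^k,2^{k+1}]$, where $a_k=4B/(vf(2^k))$. Set $\alpha_t=0$ at earlier times. Since $f$ is slow, the conditions on the sequence in the claim hold for all large $k$, with $T=2^k$ and $\alpha=a_k$.

The conclusion of the claim would give regret at least $4B\,2^k/f(2^k)$ at time $2^{k+1}$, contradicting the hypothesis. So the expected number of entries in $(2^k,2^{k+1}]$ exceeds $\delta/a_k^2$ for all large $k$. By (9),

$$W(T)\ge\frac{v^2\delta}{4B}\sum_{2^{k+1}\le T}f(2^k)-O(1)\ge\frac{cF(T)}B$$

for all large $T$.

**Part (b).** We first show that, for every $B>0$, every finite initial segment of $(\alpha_t)$ has an extension with $W(T)\ge B\log T$ at some later time $T$.

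Suppose not. Choose a small $\alpha$ with $v\delta/\alpha>B$, and extend the segment by the constant $-\alpha$. Infinitely many intervals $(2^k,2^{k+1}]$ then contain at most $\delta/\alpha^2$ entries in expectation. Otherwise (9) would give $W(2^k)\ge v\delta k/\alpha-O(1)$, which eventually exceeds $B\log 2^k$.

Choose one such interval late enough for the claim to apply, and put $\alpha_t=A\alpha$ on it. The resulting longer segment has $R_\phi(2^{k+1})\ge v\alpha2^k$. All its extensions also extend the original segment, so the construction can be repeated with the same $\alpha$. In the limit we obtain a member of $\mathcal Q$ with $\limsup R_\phi(T)/T\ge v\alpha/2$, a contradiction.

Now extend successively with $B=1,2,\dots$. The limiting sequence has $\limsup W(T)/\log T=\infty$. ∎

## Appendix F. Proof of Theorem 5

For a small $\alpha>0$, let $\Pr_+$ and $\Pr_-$ refer to the systems with $4\beta=1+\alpha$ and $4\beta=1-\alpha$. If arm 2 was last known to be in state $s$ exactly $k\ge1$ steps ago, it is now in state 1 with probability

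$$\tfrac14+\big(s-\tfrac14\big)\big(1-\tfrac{4\beta}3\big)^k. \tag{10}$$

This is at most $1-\beta$ when $s=1$ and at most $1/4$ when $s=0$.

Let $n_0$ and $n_1$ count the zeros and ones observed on arm 2 by time $T$, and put $n=n_0+n_1$. Then

$$\mathbb E_+n_1\le(1-\beta)\,\mathbb E_+n_1+\tfrac14(\mathbb E_+n_0+1).$$

In the $+$ system this gives $2W(T)=\mathbb E_+(n_0-n_1)\ge\alpha\,\mathbb E_+n_1-1$. Hence, for large $T$,

$$\mathbb E_+n\le C(B+1)\frac{\log T}{\alpha}.$$

The probabilities (10) are bounded away from 0 and 1 and are Lipschitz in $\beta$, uniformly in $k$. The relative entropy $K$ of the observations under $\Pr_+$ with respect to $\Pr_-$ is therefore at most $C\alpha^2\,\mathbb E_+n$.

Let $E=\{n\le\sqrt T\}$. For large $T$ we have $\Pr_+(E)\ge1/2$. Data processing gives $K\ge\frac12\log(1/\Pr_-(E))-\log2$, so

$$\Pr\nolimits_-(E)\ge\tfrac14T^{-C(B+1)\alpha}.$$

In the $-$ system, $g>1/2$. Indeed, entering arm 2 in its stationary law and playing until the first zero yields one zero and, on average, $1/(1-\alpha)>1$ ones. A sufficiently long fixed wait between visits preserves this advantage.

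On $E$, the player earns at most $T/2+\sqrt T$. By (7), she earns at most $Tg+T^{2/3}\log T$ except with probability $T^{-4}$. The optimal policy earns at least $Tg-\psi(T)-1$ in expectation, because $\mathcal A_T$ does. Thus, in the $-$ system,

$$R^*(T)\ge\big(g-\tfrac12\big)\,T\Pr\nolimits_-(E)-O(T^{2/3}\log T).$$

Choosing $\alpha$ with $C(B+1)\alpha<\min\{\varepsilon,1/4\}$ proves the theorem. ∎

## Appendix G. Proofs of Propositions 1 and 2

**Proposition 1, case 1.** Choose $\tau$ with $P_i^\tau(s,\cdot)\ge\pi_i/2$ for all $i$ and $s$, and let $D=N\tau$. With probability $N^{-D}$, random play selects each arm in turn for $\tau$ steps. The resulting law is at least $2^{-N}\bigotimes_i\pi_i$, which is bounded below at every joint state.

**Proposition 1, case 2.** Let $D=N$ and let $\kappa$ be the smallest entry of the matrices $P_i$. Fix an action sequence on $[t,t+N)$. Let $t_i$ be the last time it plays arm $i$, and assign the remaining times bijectively to the arms it does not play.

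Let $\tilde Q_i$ be the product of the passive matrices of arm $i$ at times $t_i+1,\dots,t+N-1$. Under any policy, the probability of using this action sequence and ending at $y$ is at most

$$\prod_i\sum_s\tilde Q_i(s,y_i).$$

Random play selects each arm $i$ at time $t_i$ with probability $N^{-N}$. It then ends at $y$ with probability at least $\kappa^N$ times the same product. Summing over the $N^N$ action sequences shows that $\rho=(\kappa/N^2)^N$ works. ∎

**Proposition 2.** Take two identical arms with states $1,2,3,4$. State 1 pays one and the others pay zero. An active arm performs simple random walk on the path $1-2-3-4$, with a loop at 4. A passive arm moves from 2 to 1, and from every other state to 4.

The initial joint state is $(1,2)$ in one system and $(2,1)$ in the other. Call these two states *aligned*. The automaton that starts on the arm in state 1 and alternates earns one at every step. Any policy makes the wrong first move with probability at least $1/2$ in one of the two systems, and the state is then no longer aligned.

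An aligned state can only be entered from an aligned state, or from one with the arms in states 2 and 3. The latter never occurs, because after every step the passive arm is in state 1 or 4. So alignment is never regained.

Two consecutive rewards of one require an aligned state. After a wrong first move, the total reward is therefore at most $T/2+1$, and the expected regret is at least $T/4-1$. ∎

## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[2] V. Anantharam, P. Varaiya and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[3] H. Liu, K. Liu and Q. Zhao, "Learning in a changing world: Restless multi-armed bandit with unknown dynamics," arXiv:1011.4969; *IEEE Trans. Inf. Theory*, vol. 59, 2013.

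[4] R. Ortner, D. Ryabko, P. Auer and R. Munos, "Regret bounds for restless Markov bandits," *Theor. Comput. Sci.*, vol. 558, 2014.

[5] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] W. Dai, Y. Gai, B. Krishnamachari and Q. Zhao, "The non-Bayesian restless multi-armed bandit: A case of near-logarithmic regret," *Proc. ICASSP*, 2011.

[7] O. Barak, T. Gafni, S. Ginzach and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635, 2026.

[8] T. Hira, V. Boone, U. Ayesta and I. M. Verloop, "Learning in Markovian bandits with non-observable states and constrained decision epochs," arXiv:2606.27448, 2026.

[9] Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári, "Conservative bandits," *Proc. ICML*, 2016.

[10] T. Lattimore, "The Pareto regret frontier for bandits," *Proc. NIPS*, 2015.

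[11] S. Bubeck and A. Slivkins, "The best of both worlds: Stochastic and adversarial bandits," *Proc. COLT*, 2012.

[12] U. Feige, T. Koren and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *Proc. FOCS*, 2014; arXiv:1407.7635.

[13] V. A. Pliss, "On a conjecture of Smale," *Differ. Uravn.*, vol. 8, 1972.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[15] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Found. Trends Mach. Learn.*, vol. 5, 2012.

[16] X. Venel and B. Ziliotto, "Strong uniform value in gambling houses and partially observable Markov decision processes," *SIAM J. Control Optim.*, vol. 54, 2016.

[17] K. Chatterjee, R. Saona and B. Ziliotto, "Finite-memory strategies in POMDPs with long-run average objectives," *Math. Oper. Res.*, vol. 47, 2022.
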